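# Agnostic Adversarially Robust Learning: A Generic Accelerated Learner and a Characterization of All Learning Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montasser, Hanneke, and Srebro (2022) used the global one-inclusion graph to define a dimension $d$ that characterizes adversarially robust learnability. In the agnostic setting, their bounds place the minimax excess risk between $d/n$ and roughly $\sqrt{d/n}$. We determine which curves in this range occur. Up to a factor $O(\log d)$, uniformly in $n$, they are exactly the functions $a$ with $a(d)=1$ for which $n\,a(n)$ is nondecreasing and $\sqrt n\,a(n)$ is nonincreasing and at least one. Necessity rests on a new generic learner, which turns any learner with excess risk $\gamma$ on $m\ge d$ examples into one with excess risk $O(\gamma\sqrt{m/n}\,\log d)$ on $n\ge m$ examples. For sufficiency, we realize every such curve on the real line, against perturbations of size one, by a class of robust shattering dimension one. In particular, the two-term formula that governs agnostic multiclass learning fails for robust learning, and the sample complexity can be $\tilde\Theta(d/\varepsilon^p+1/\varepsilon^2)$ for any $p\in[1,2]$.

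## 1 Introduction

We study how fast a learner can approach the best robust risk in a hypothesis class when the data are noisy and test points are perturbed by an adversary. For noiseless data this is well understood. Montasser, Hanneke, and Srebro (2022) assign a dimension $\mathfrak D_{\mathcal U}(\mathcal H)$ to each class $\mathcal H$ and perturbation set $\mathcal U$, and show that the optimal risk is $\mathfrak D_{\mathcal U}(\mathcal H)/n$ up to logarithms.

The same number decides whether agnostic learning is possible. However, their upper and lower bounds on the agnostic sample complexity differ by a factor $1/\varepsilon$. One might look for a second dimension that closes this gap. We first ask what such a dimension would have to describe:

> *Which functions of the sample size arise as the minimax excess robust risk of some pair $(\mathcal H,\mathcal U)$?*
>
> *What does a good learner at one sample size imply about the other sample sizes?*

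**Problem setup.** Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ be nonempty and let $\mathcal U:\mathcal X\to2^{\mathcal X}$. A predictor $f$ is *correct* on an example $e=(x,y)$ if $f(z)=y$ for all $z\in\mathcal U(x)$. We write $\chi_f(e)\in\{0,1\}$ for the indicator of this event. Under a distribution $\mathcal D$, the *accuracy* of $f$ is $\mathbb E_{\mathcal D}\chi_f$, and its *robust risk* is $R(f)=R(f;\mathcal D)=1-\mathbb E_{\mathcal D}\chi_f$. The *agnostic learning curve* of $(\mathcal H,\mathcal U)$ is the nonincreasing sequence

$$\mathcal E_n=\inf_{\mathbb A}\ \sup_{\mathcal D}\ \Big\{\mathop{\mathbb E}_{S\sim\mathcal D^n}R(\mathbb A(S);\mathcal D)-\inf_{h\in\mathcal H}R(h;\mathcal D)\Big\}.$$

Learners may be improper and randomized. The sample complexity is $\mathcal M^{\rm ag}_\varepsilon=\min\{n:\mathcal E_n\le\varepsilon\}$. We ignore measurability. The reader may take all distributions to be countably supported, and no proof changes. Throughout, $c,C$ are positive universal constants that may vary between occurrences, and $\log$ has base two.

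We use two known dimensions. The *global one-inclusion graph* of order $N$ has a vertex for each multiset of $N$ examples on all of which some $h\in\mathcal H$ is correct. For each $z\in\mathcal U(x)\cap\mathcal U(x')$, an edge labeled $z$ joins the vertices $S+(x,+1)$ and $S+(x',-1)$. Given an orientation, the *adversarial out-degree* of a vertex counts its examples that are exchanged along some outgoing edge. Call $N$ *dense* if some finite subgraph has, under every orientation, a vertex of adversarial out-degree at least $N/3$. Then $\mathfrak D_{\mathcal U}(\mathcal H)$ is the supremum of the dense $N$.

The *robust shattering dimension* $\dim_{\mathcal U}(\mathcal H)$ is the largest $s$ for which there are $s$ pairs $(x_i^+,x_i^-)$, with $\mathcal U(x_i^+)\cap\mathcal U(x_i^-)\ne\emptyset$, such that for each $y\in\{\pm1\}^s$ some hypothesis is correct on all of the examples $(x_i^{y_i},y_i)$. If it is zero, one fixed predictor is correct wherever any hypothesis is, and nothing needs to be learned. We therefore assume $\dim_{\mathcal U}(\mathcal H)\ge1$.

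**Related work and gaps.** Write $d=\mathfrak D_{\mathcal U}(\mathcal H)$. The results of Montasser, Hanneke, and Srebro (2019, 2022) give, for agnostic sample complexity,

$$\Omega\Big(\frac d\varepsilon+\frac{\dim_{\mathcal U}(\mathcal H)}{\varepsilon^2}\Big)\quad\text{from below, and}\quad\tilde O\Big(\frac d{\varepsilon^2}\Big)\quad\text{from above.}\tag{1}$$

Montasser (2026) proved that $d=O(\mathrm{vc}(\mathcal H))$, and Hanneke and Shaeiri (2026) obtained the agnostic bound $O(\mathrm{vc}(\mathcal H)/\varepsilon^2)$. This settles the worst case over $\mathcal U$. It does not determine the curve of a given pair, whose VC dimension may be infinite. Two neighboring problems suggest what to expect.

**Example 1.** If $\mathcal U(x)=\{x\}$, then $d=\Theta(\mathrm{vc}(\mathcal H))$ and $\mathcal E_n=\Theta(\sqrt{d/n})$ for $n\ge d$. Only one shape of curve occurs.

**Example 2.** In multiclass learning without perturbations, Cohen et al. (2025) proved that the agnostic sample complexity is $\tilde\Theta(d_{\rm real}/\varepsilon+d_{\rm Nat}/\varepsilon^2)$. Here $d_{\rm real}$ is the realizable sample complexity at constant error and $d_{\rm Nat}$ is the Natarajan dimension. Dewasurendra (2026) proved the corresponding transductive result. These curves form a two-parameter family.

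Montasser et al. (2022) point out that $\dim_{\mathcal U}$ is the counterpart of the Natarajan dimension. It is thus natural to expect the lower bound in (1) to be tight.

**Our contributions.** In Section 2 we show that it is not. We construct classes with $\dim_{\mathcal U}(\mathcal H)=1$ whose excess risk stays of order $\sqrt{d/n}$ (Theorem 2). The construction has a parameter that ends this regime at any desired sample size.

In Section 3 we prove that, past $n=d$, no learning curve decays much more slowly than $n^{-1/2}$ on any interval (Theorem 6):

$$\mathcal E_n\le C\log(2d)\,\mathcal E_m\sqrt{m/n}\qquad(d\le m\le n).$$

The proof is a reduction that treats the learner for $m$ examples as a black box and assumes nothing about the predictors it outputs. Agnostic-to-realizable reductions (David et al., 2016; Hopkins et al., 2022) cannot give this bound. They use only realizable guarantees, and so cannot improve on $\sqrt{d/n}$. Agnostic boosting (Kalai and Kanade, 2009) retains the additive error of its base learner, which is the quantity we reduce.

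In Section 4 we combine the two results to characterize all agnostic learning curves up to a factor $O(\log 2d)$ (Theorem 9).

## 2 The two-term formula fails

### 2.1 Background: elementary bounds

We use two standard facts. The first is *validation*. Given finitely many predictors $g_1,g_2,\dots$ and $w$ fresh examples, let $\hat g$ minimize the empirical risk of $g_j$ plus $\sqrt{\ln(2j)/w}$. Hoeffding's inequality and a union bound give

$$\mathbb E R(\hat g)\le\min_j\Big\{R(g_j)+C\sqrt{\ln(2j)/w}\Big\}.\tag{2}$$

For the second, let $\sigma$ be a uniform sign, and let $y_1,\dots,y_t$ be conditionally independent signs with mean $\beta\sigma$. Then

$$\mathbb E\,\big|\mathbb E[\sigma\mid y_1,\dots,y_t]\big|\le\sqrt{1-(1-\beta^2)^t}\le\beta\sqrt t.\tag{3}$$

The left side is the total variation distance between the two conditional laws, and the middle term is its Hellinger bound.

The following lemma is proved in Appendix A by familiar arguments.

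**Lemma 1.** *For any $\mathcal H$ and $\mathcal U$ with $\dim_{\mathcal U}(\mathcal H)\ge1$:*

*(a) $\mathcal E_n\ge1/(8\sqrt n)$ for all $n\ge1$.*

*(b) If $N\ge2$ is dense, then $\mathcal E_{\lfloor N/2\rfloor}\ge1/12$.*

*(c) $m\,\mathcal E_m\le Cn\,\mathcal E_n$ for all $1\le m\le n$.*

*(d) If $d=\mathfrak D_{\mathcal U}(\mathcal H)\le n$, then $d\le C_0\,n\,\mathcal E_n$, where $C_0\ge1$ is a universal constant.*

### 2.2 A hard problem with robust shattering dimension one

For the rest of this section, $\mathcal X=\mathbb R$ and $\mathcal U(x)=[x-1,x+1]$.

**Theorem 2.** *For every $d\ge1$ there is a class $\mathcal H$ with $\dim_{\mathcal U}(\mathcal H)=1$ and $d\le\mathfrak D_{\mathcal U}(\mathcal H)\le Cd$, such that $\mathcal E_n\ge\frac1{16}\sqrt{d/n}$ for all $n\ge d$.*

We start from the problem of learning the biases of $k$ coins, and attach extra bits to each toss. These bits prevent two pairs from being shattered, but they carry no information about the coins. The relation we impose on them is the nonlocal box of Popescu and Rohrlich (1994). It plays the role that square-free pseudo-cubes play in Brukhim et al. (2022).

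**Definition 1 (Gadgets).** Let $k\ge1$ and $L\in\mathbb N\cup\{\infty\}$. A $(k,L)$-*gadget* has $k$ *groups*, each consisting of $L$ *sites*. A *tag* at site $i$ is a triple $x=(i,b,\alpha)$, where $b\in\mathbb F_2$ and $\alpha$ is a finitely supported vector over $\mathbb F_2$ indexed by the other sites of the gadget. Its *sign* is $y(x)=(-1)^b$. Two tags $(i,b,\alpha)$ and $(j,b',\alpha')$ are *compatible* if

$$i\ne j\quad\text{and}\quad\alpha_j+\alpha'_i=bb'.$$

A finite set of tags of the gadget is *valid* if its members are pairwise compatible and any two members in the same group have the same sign.

Compatibility has two properties.

**(P1)** If $x^+,x^-$ are tags of opposite signs at a site $i$, and $\tilde x^+,\tilde x^-$ are tags of opposite signs at a site $j\ne i$, then one of the four pairs $(x^\pm,\tilde x^\pm)$ is incompatible. Indeed, summing the four equations gives $0$ on the left and $1$ on the right.

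**(P2)** Let $F$ be a finite set of sites, with arbitrary bits $(b_i)_{i\in F}$. Independently for each pair $\{i,j\}\subseteq F$, choose $(\alpha^i_j,\alpha^j_i)$ uniformly subject to $\alpha^i_j+\alpha^j_i=b_ib_j$. Set all other entries to zero. The tags $(i,b_i,\alpha^i)$ are pairwise compatible. For every $T\subseteq F$, the joint law of the tags at $T$ depends only on $(b_i)_{i\in T}$, because a pair with one end in $T$ contributes a single uniform bit.

Finitely many gadgets define a class on $\mathbb R$ as follows. Place all their sites at distinct multiples of $10$. Identify the tags of the site at position $z$ with distinct points of $[z,z+1]$. For each valid set $I$ of any one gadget, let $h_I$ equal $y(x)$ on $\mathcal U(x)$ for each $x\in I$. Elsewhere, let $h_I$ be $+1$ on rationals and $-1$ on irrationals. The class $\mathcal H$ consists of all the $h_I$. The only closed intervals of length two on which $h_I$ is constant are the sets $\mathcal U(x)$ with $x\in I$, so

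$$h_I\text{ is correct on }(x,y)\iff x\in I\text{ and }y=y(x).$$

From now on we identify a tag $x$ with the example $(x,y(x))$.

A *labeling* of a gadget assigns a sign to each of its sites. We view it as the predictor that takes this sign on $[z-1,z+2]$ for the site at $z$, and is $+1$ elsewhere. It is correct on a tag of the gadget exactly when it gives the tag's site the tag's sign. Conversely, any predictor that is correct on a tag must take the tag's sign at the position of its site.

**Lemma 3.** *Suppose the gadgets have distinct numbers of groups, the largest being $d$. Then $\dim_{\mathcal U}(\mathcal H)=1$ and $d\le\mathfrak D_{\mathcal U}(\mathcal H)\le Cd$. In the realizable setting, expected risk $O(d/n)$ is achievable.*

*Proof.* A pair $(x^+,x^-)$ in the definition of $\dim_{\mathcal U}$ must consist of tags of opposite signs at one site, and any one such pair is shattered. Two pairs at the same site are not shattered, since a valid set has at most one tag per site. Two pairs in different gadgets are not shattered either, and (P1) excludes the remaining case.

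Choose one site in each group of the largest gadget. Consider the valid sets that have one tag at each chosen site, with all vectors supported on the chosen sites. For each $i$, the substitution

$$b_i\mapsto b_i+1,\qquad\alpha^i_j\mapsto\alpha^i_j+b_j\quad(j\ne i\text{ a chosen site})$$

is an involution on these sets. It changes only the tag at $i$, and reverses its sign. We obtain a finite $d$-regular subgraph of the global one-inclusion graph of order $d$, in which different edges at a vertex exchange different examples. Every orientation has average out-degree $d/2$, so $d$ is dense.

There are at most $2^{d+1}$ labelings, over all gadgets, that are constant on each group. For each $h_I$, one of them is correct wherever $h_I$ is. Thus (2) gives $\mathcal E_n\le C\sqrt{d/n}$, and Lemma 1(b) gives $\mathfrak D_{\mathcal U}(\mathcal H)\le Cd$. In the realizable setting, output one of these labelings that is correct on the whole sample. The usual bound for finite classes gives risk $O(d/n)$. ∎

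**Lemma 4.** *If the construction includes a $(k,L)$-gadget, $n\ge k$, and $L\ge8(n/k)^{3/2}$, then $\mathcal E_n\ge\frac1{16}\sqrt{k/n}$.*

*Proof.* Let $\gamma=\sqrt{k/n}$ and $\beta=\gamma/2$. Let $F$ contain $\lceil8\gamma^{-3}\rceil$ sites from each group. Draw independent uniform signs $\sigma_1,\dots,\sigma_k$. Give each site $i\in F$ in group $g$ an independent sign $y_i$ of mean $\beta\sigma_g$, and draw tags with these signs as in (P2). Let $\mathcal D$ be uniform on the resulting tags.

The tags whose sign equals the sign $\sigma_g$ of their group form a valid set. Hence the best hypothesis has expected accuracy at least $\frac12+\frac\gamma4$.

Let $T$ be the set of sites in the training sample, let $i$ be the site of an independent test example, and let $\hat y_i$ be the learner's prediction at the position of $i$. The learner's expected accuracy is at most $\frac12+\frac12\mathbb E[\hat y_iy_i]$. We have $\Pr[i\in T]\le n/|F|\le\gamma/8$.

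Condition on the training sites and on a test site $i\notin T$ in group $g$. By (P2), the training tags reveal nothing about $(\sigma,y_i)$ beyond the signs $(y_j)_{j\in T}$. If $t_g$ sites of $T$ lie in group $g$, then (3) bounds the conditional expectation of $\hat y_iy_i$ by $\beta^2\sqrt{t_g}$. Since $\mathbb E\,t_g\le n/k$,

$$\mathbb E[\hat y_iy_i]\le\frac\gamma8+\beta^2\sqrt{n/k}=\frac{3\gamma}8.$$

The excess risk, averaged over $\mathcal D$, is at least $\frac\gamma4-\frac{3\gamma}{16}=\frac\gamma{16}$. ∎

*Proof of Theorem 2.* Apply Lemmas 3 and 4 to a single $(d,\infty)$-gadget. ∎

### 2.3 Ending the hard regime

For finite $L$, Lemma 4 applies until $n\approx kL^{2/3}$. At that point the sample still misses almost all of the $kL$ sites. Even so, the problem becomes easier from there on.

**Lemma 5.** *For each $(k,L)$-gadget and each $n$, there is a learner whose expected risk, under any distribution, exceeds that of each hypothesis of the gadget by at most*

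$$C\min\left\{\sqrt{\frac kn},\ \ \log(2k)\Big(\frac{kL^{1/3}}n+\frac1{\sqrt n}\Big)\right\}.$$

Appendix B contains the proof, which separates two kinds of groups. If the two signs in a group tend to occupy different sites, then memorizing about $L^{2/3}$ examples gains more than an unresolved bias can cost. If they occupy the same sites, then (P1) applies. Between any two groups of this second kind, some combination of signs is unavailable to good hypotheses, and few sign patterns remain to be compared.

## 3 A generic accelerated learner

We return to arbitrary $\mathcal H$ and $\mathcal U$, with $d=\mathfrak D_{\mathcal U}(\mathcal H)<\infty$.

**Theorem 6 (Acceleration).** *For all $d\le m\le n$,*

$$\mathcal E_n\le C\,\mathcal E_m\sqrt{\frac mn}\,\log\Big(2+\frac d{m\,\mathcal E_m^2}\Big).$$

*The logarithmic factor is at most $C\log(2d)$.*

The last sentence follows from Lemma 1(a). For $m=d$, Lemma 1(d) makes the logarithm a constant, and the theorem reads $\mathcal E_n\le C\sqrt{d/n}$. Its main content is for larger $m$, where $m\mathcal E_m^2$ can be far smaller than $d$.

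Fix $\mathcal D$, and write $\operatorname{dist}(f,g)=\Pr_{\mathcal D}[\chi_f\ne\chi_g]$. Suppose that $\mathbb A$ has excess risk at most $\gamma$ on $m$ examples, under every distribution. Imagine increasing, by a factor about $1+\lambda$, the weight of the examples on which a hypothesis $h$ is correct. Then $\mathbb A$ must either come within distance $O(\gamma/\lambda)$ of $h$ or outperform $h$.

We do not know $h$. But if we already have a predictor close to $h$, then reweighting toward that predictor produces almost the same samples. Each improvement in the approximation therefore costs little information. Before proving Theorem 6, we make this precise.

### 3.1 Steering a learner toward a hypothesis

Let $B=((e_i,e_i'))_{i\le m}$ consist of $2m$ independent examples. A vector $\omega\in\{0,1\}^m$ selects one example from each pair, giving a sample $B_\omega$. For a predictor $g$ and $0<\lambda\le\frac12$, let $\pi_g^\lambda$ be the law of $\omega$ that independently selects each $e_i$ with probability

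$$\tfrac12+\tfrac\lambda2\big(\chi_g(e_i)-\chi_g(e_i')\big).$$

**Lemma 7 (Steering).** *Let $h\in\mathcal H$ and let $g$ be a fixed predictor.*

*(a) $\mathbb E_B\,\mathrm{KL}(\pi_h^\lambda\,\|\,\pi_g^\lambda)\le3m\lambda^2\operatorname{dist}(g,h)$.*

*(b) If $\omega\sim\pi_h^\lambda$ and $f=\mathbb A(B_\omega)$, then*

$$R(h)-\mathbb ER(f)\ \ge\ \tfrac\lambda3\,\mathbb E\operatorname{dist}(f,h)-\tfrac43\gamma.$$

*Proof.* For $q\in[\frac14,\frac34]$, the divergence between Bernoulli laws with parameters $p$ and $q$ is at most $(p-q)^2/(q(1-q))\le\frac{16}3(p-q)^2$. For the $i$th pair, $p-q=\frac\lambda2(\psi(e_i)-\psi(e_i'))$, where $\psi=\chi_h-\chi_g$. Since $\mathbb E(\psi(e_i)-\psi(e_i'))^2\le2\operatorname{dist}(g,h)$, summing over $i$ proves (a).

For (b), let $p=\mathbb E_{\mathcal D}\chi_h$. The selected examples are independent, and each has density $1+\lambda(\chi_h-p)$ with respect to $\mathcal D$. The guarantee of $\mathbb A$ under this distribution gives

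$$\mathbb E\,\mathbb E_{\mathcal D}\big[(1-\lambda p+\lambda\chi_h)(\chi_f-\chi_h)\big]\ge-\gamma.$$

Pointwise, $\chi_h(\chi_f-\chi_h)=\frac12(\chi_f-\chi_h)-\frac12|\chi_f-\chi_h|$. Therefore

$$\big(1-\lambda p+\tfrac\lambda2\big)\big(R(h)-\mathbb ER(f)\big)\ge\tfrac\lambda2\,\mathbb E\operatorname{dist}(f,h)-\gamma.$$

The first factor lies in $[\frac34,\frac54]$, and (b) follows. ∎

Reaching distance $\theta$ in this way costs about $m\gamma^2/\theta$ in divergence. Once that exceeds $d$, it is cheaper to use the global one-inclusion graph. The next lemma is a version of the covers built from realizable learners by Hopkins et al. (2022) and Cohen et al. (2025), using the compression argument of David et al. (2016). We prove it in Appendix C.

**Lemma 8 (Covering).** *For each $j\ge1$ there are a sample size $N_j\le Cdj^24^j$, a finite set $\Omega_j$ with $\ln|\Omega_j|\le Cdj^2$, and a map $(S,\omega)\mapsto g_{S,\omega}$ to predictors, such that for every $\mathcal D$ and $h\in\mathcal H$,*

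$$\mathop{\mathbb E}_{S\sim\mathcal D^{N_j}}\ \min_{\omega\in\Omega_j}\ \Pr_{\mathcal D}\big[\chi_h=1,\ \chi_{g_{S,\omega}}=0\big]\le4^{-j}.$$

### 3.2 From approximations to a learner

The learner builds a random chain of predictors and selects from it with a PAC-Bayesian chaining bound. The selection step follows ideas of Audibert and Bousquet (2007) and Catoni (2007). The new ingredient is the prior, which is generated by steering $\mathbb A$ toward its own previous output.

> **The accelerated learner.** The parameters are integers $0\le J<K$, tilts $\lambda_1,\dots,\lambda_J$, and rates $\eta_1,\dots,\eta_K$.
>
> 1. Split the sample into blocks $B^1,\dots,B^K$ and a validation block of size $w$. Block $B^j$ has size $2m$ for $j\le J$, and size $N_j$ for $j>J$. Fix an independent random seed for $\mathbb A$ at each level $j\le J$.
> 2. Let $f_0\equiv+1$. Define a prior $P$ on $(\omega_1,\dots,\omega_K)$ as follows. For $j\le J$, draw $\omega_j\sim\pi^{\lambda_j}_{f_{j-1}}$ on block $B^j$, and put $f_j=\mathbb A(B^j_{\omega_j})$. For $j>J$, draw $\omega_j$ uniformly from $\Omega_j$, and put $f_j=g_{B^j,\omega_j}$.
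> 3. Over all $s\in\{1,\dots,K\}$ and all laws $Q$ of $(\omega_1,\dots,\omega_K)$, minimize
> $$\Phi(s,Q)=\mathbb E_Q\hat R(f_s)+\sum_{j=1}^s\Big(\eta_j\,\mathbb E_Q\widehat{\operatorname{dist}}(f_j,f_{j-1})+\frac{\mathrm{KL}(Q_{\le j}\|P_{\le j})}{\eta_jw}\Big).$$
> Hats denote averages over the validation block, and the subscript $\le j$ denotes the marginal on the first $j$ coordinates.
> 4. For the minimizing pair $(s,Q)$, draw $\omega\sim Q$ and output $f_s$.

*Proof of Theorem 6.* Let $\gamma=\min\{1,2\mathcal E_m\}$, and take a learner $\mathbb A$ with excess risk at most $\gamma$ on $m$ examples. Put $\kappa=m\gamma^2$. Lemma 1 gives $\kappa\ge1/64$ and $d\le C_0m\gamma$.

**Parameters.** Let $J$ be the largest positive integer with $4^J\le d/(2C_0\kappa)$, or $J=0$ if there is none. Then

$$d\le8C_0\kappa4^J,\qquad\gamma4^J\le1,\qquad\lambda_j:=\gamma4^j\le\tfrac12\quad(1\le j\le J).$$

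Set

$$r=\sqrt{m/n},\qquad u=(J+1)r,\qquad v=u\gamma4^J\le u.$$

Since $J+1\le C\log(2+d/\kappa)$, it suffices to prove $\mathcal E_n\le Cu\gamma$. We may assume that $u$ is below a small universal constant, because otherwise $\mathcal E_n\le\gamma$ already suffices.

Let $T\ge1$ be least with $4^{-T}\le v$, and let $K=J+T$. Put $\lambda_j=1$ for $j>J$, and choose

$$\eta_j=r\lambda_j\quad(j\le J),\qquad\eta_{J+t}=v2^t\quad(1\le t\le T).$$

As $r\le u$ and $v2^T\le2\sqrt v$, we have $\eta_j\le\lambda_j/6$ at every level. We will use the identity

$$\kappa(J+1)^216^J=nv^2.\tag{4}$$

The first $J$ blocks contain $2mJ\le2nu^2$ examples. By (4) and $K\le(J+1)T$, the remaining blocks contain at most

$$CdK^24^K\le Cnv^2T^24^T\le Cnv\log^2(1/v)$$

examples. For small enough $u$, this leaves $w\ge n/2$ examples for validation.

**Validity of the objective.** Condition on the blocks $B^j$ and the seeds. For fixed $\omega$, let $\xi_j=\chi_{f_{j-1}}-\chi_{f_j}$, which takes values in $\{0,\pm1\}$. The inequality $e^{-x-x^2}\le1-x$, valid for $|x|\le\frac12$, gives

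$$\mathbb E_{\mathcal D}\exp(-\eta_j\xi_j-\eta_j^2|\xi_j|)\le\exp(-\eta_j\mathbb E_{\mathcal D}\xi_j).$$

Define

$$Y_j=R(f_j)-R(f_{j-1})-\hat R(f_j)+\hat R(f_{j-1})-\eta_j\widehat{\operatorname{dist}}(f_j,f_{j-1}).$$

It follows that $W_j=\mathbb E_Pe^{\eta_jwY_j}$ has expectation at most one over the validation block. Since $Y_j$ depends only on $\omega_1,\dots,\omega_j$, the variational formula for divergence gives, for every $Q$,

$$\mathbb E_QY_j\le\frac{\mathrm{KL}(Q_{\le j}\|P_{\le j})+\ln W_j}{\eta_jw}.$$

Sum this over $j\le s$ for the minimizing pair $(s,Q)$. Using $\ln W_j\le W_j$, $W_j\ge0$, and $\mathbb E\hat R(f_0)=R(f_0)$, we find that the output $\hat f$ satisfies

$$\mathbb ER(\hat f)\le\mathbb E\min_{s,Q}\Phi(s,Q)+\sum_{j=1}^K\frac1{\eta_jw}.\tag{5}$$

**A comparison chain.** Fix $h\in\mathcal H$. Given the blocks, let $Q^h$ be the following product law. For $j\le J$, take $\omega_j\sim\pi_h^{\lambda_j}$. For $j>J$, let $\omega_j$ attain the minimum in Lemma 8. This law does not depend on the validation block. Averaging over the blocks, the seeds, and $Q^h$, define

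$$\rho_j=\mathbb E\operatorname{dist}(f_j,h),\qquad\Delta_j=R(h)-\mathbb ER(f_j).$$

For $j>J$, Lemma 8 gives $\Delta_j\ge\rho_j-2\cdot4^{-j}$. Together with Lemma 7(b), this yields

$$\Delta_j\ge\tfrac{\lambda_j}3\big(\rho_j-6\cdot4^{-j}\big)\qquad(1\le j\le K).\tag{6}$$

Let $s$ be the first level with $\rho_s>12\cdot4^{-s}$, or let $s=K$ if there is none. This index is deterministic, and $\rho_j\le12\cdot4^{-j}$ for $0\le j<s$.

In the first case, (6) gives $\Delta_s\ge\lambda_s\rho_s/6\ge\eta_s\rho_s$. Thus, when the chain stops approaching $h$, its gain in risk pays for its last step. In the second case, $-\Delta_K\le2\cdot4^{-K}\le2u\gamma$. The triangle inequality bounds $\mathbb E\operatorname{dist}(f_j,f_{j-1})$ by $\rho_j+\rho_{j-1}$. So in both cases, substituting $(s,Q^h)$ in (5) gives

$$\mathbb ER(\hat f)-R(h)\le2u\gamma+C\sum_{j=1}^K\Big(\eta_j4^{-j}+\frac{1+H_j}{\eta_jn}\Big),\tag{7}$$

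where $H_j=\mathbb E\,\mathrm{KL}(Q^h_{\le j}\|P_{\le j})$ for $j\le s$, and $H_j=0$ for $j>s$.

**The information cost.** We bound $H_j$ by the chain rule. Under $Q^h$, the predictor $f_{i-1}$ is independent of the block $B^i$. By Lemma 7(a), a level $i\le\min\{J,s\}$ contributes at most $3m\lambda_i^2\rho_{i-1}\le C\kappa4^i$. A level $J+t$ contributes $\ln|\Omega_{J+t}|\le C\kappa4^J(J+1)^2t^2$. Since $\kappa\ge1/64$,

$$1+H_j\le C\kappa4^j\quad(j\le J),\qquad1+H_{J+t}\le C\kappa4^J(J+1)^2t^3.$$

Each summand of (7) with $j\le J$ is therefore at most $Cr\gamma$. By (4), the summand with $j=J+t$ is at most $Cu\gamma\,t^32^{-t}$. The total is at most $Cu\gamma$. As $h$ and $\mathcal D$ were arbitrary, the theorem follows. ∎

## 4 A characterization of agnostic learning curves

Lemma 1(c) says that a learning curve cannot fall faster than $1/n$. Theorem 6 says that it cannot fall much more slowly than $1/\sqrt n$. We now show that, apart from its starting point and the floor in Lemma 1(a), there is no other restriction.

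**Definition 2 (Profiles).** A *$d$-profile* is a function $a$ on the integers $n\ge d$ such that $a(d)=1$, the sequence $n\,a(n)$ is nondecreasing, and the sequence $\sqrt n\,a(n)$ is nonincreasing and at least $1$.

**Theorem 9 (Characterization).** *There are universal constants $c,C>0$ such that the following hold.*

1. *For every $(\mathcal H,\mathcal U)$ with $\dim_{\mathcal U}(\mathcal H)\ge1$ and $\mathfrak D_{\mathcal U}(\mathcal H)=d<\infty$, there is a $d$-profile $a$ with*
$$c\,a(n)\le\mathcal E_n\le C\log(2d)\,a(n)\qquad\text{for all }n\ge d.\tag{8}$$
2. *For every $d$-profile $a$, there is a class $\mathcal H$ on $\mathbb R$ that satisfies (8) for $\mathcal U(x)=[x-1,x+1]$. It has $\dim_{\mathcal U}(\mathcal H)=1$, $\ d\le\mathfrak D_{\mathcal U}(\mathcal H)\le Cd$, and realizable minimax risk $O(d/n)$.*

For $n<d$, monotonicity gives $\mathcal E_n=\Theta(1)$, so the theorem describes the entire curve.

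*Proof.* For part 1, define

$$b(n)=\frac1n\max_{d\le m\le n}m\,\mathcal E_m,\qquad a_0(n)=\min_{d\le m\le n}b(m)\sqrt{m/n}.$$

Lemma 1(c) gives $\mathcal E_n\le b(n)\le C\mathcal E_n$. Hence $a_0(n)\le C\mathcal E_n$, while Theorem 6 gives $\mathcal E_n\le C\log(2d)\,a_0(n)$.

By definition, $\sqrt n\,a_0(n)$ is nonincreasing and $n\,b(n)$ is nondecreasing. Since $b\ge a_0$,

$$(n+1)\,a_0(n+1)=\min\Big\{\sqrt{n(n+1)}\,a_0(n),\ (n+1)\,b(n+1)\Big\}\ge n\,a_0(n).$$

Lemma 1 also gives $a_0(d)=\mathcal E_d\in[1/C_0,1]$ and $a_0(n)\ge1/(8\sqrt n)$. Thus $a(n)=\max\{a_0(n)/a_0(d),\,n^{-1/2}\}$ is a $d$-profile within a constant factor of $a_0$.

For part 2, note that $n\,a(n)^2$ is nonincreasing, starts at $d$, and stays at least $1$. For each $k\in\{d,\lfloor d/2\rfloor,\lfloor d/4\rfloor,\dots,1\}$, put

$$n_k=\sup\{n\ge d:\ n\,a(n)^2\ge k\},\qquad L_k=\lceil8(n_k/k)^{3/2}\rceil.$$

Both may be infinite. Build $\mathcal H$ from the $(k,L_k)$-gadgets. Lemma 3 gives the claims about the two dimensions and the realizable risk.

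Fix $n\ge d$, and take the largest listed $k$ with $k\le n\,a(n)^2$. Then $k\ge n\,a(n)^2/3$ and $n\le n_k$. Lemma 4 gives $\mathcal E_n\ge a(n)/28$.

For the upper bound, run the learner of Lemma 5 for each gadget on half of the sample. If $n\le n_k$, then $\sqrt{k/n}\le a(n)$. If $n>n_k$, then

$$kL_k^{1/3}\le3\sqrt{kn_k}\le3n_k\,a(n_k)\le3n\,a(n).$$

As $n^{-1/2}\le a(n)$, each learner competes with its gadget to within $C\log(2d)\,a(n)$. There are at most $\log(2d)$ gadgets, so validation on the other half of the sample proves (8). ∎

### 4.1 Examples

All the classes below have robust shattering dimension one and $\mathfrak D_{\mathcal U}(\mathcal H)=\Theta(d)$. The notation $\tilde\Theta$ hides only powers of $\log(2d)$.

**Every exponent between one and two.** For $p\in[1,2]$, the function $a(n)=\max\{(d/n)^{1/p},n^{-1/2}\}$ is a $d$-profile. For $\varepsilon$ below a universal constant, it gives

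$$\mathcal M^{\rm ag}_\varepsilon=\tilde\Theta\Big(\frac d{\varepsilon^p}+\frac1{\varepsilon^2}\Big).$$

The cases $p=1$ and $p=2$ attain the two bounds in (1) with the same dimensions, up to constants. For $p=3/2$, no expression $A/\varepsilon+B/\varepsilon^2$ is accurate up to logarithms, whatever $A$ and $B$ are. Indeed, constant $\varepsilon$ forces $A=\tilde O(d)$, and $\varepsilon=d^{-2}$ forces $B=\tilde O(1)$. At $\varepsilon=1/d$ the expression is then $\tilde O(d^2)$, while the sample complexity is $\tilde\Theta(d^{5/2})$.

**Arbitrarily late improvement.** For any $n_0\ge d$, take

$$a(n)=\max\Big\{\min\big\{\sqrt{d/n},\ \sqrt{dn_0}/n\big\},\ n^{-1/2}\Big\}.$$

The curve follows $\sqrt{d/n}$ until $n_0$, falls like $1/n$ until $dn_0$, and then follows $1/\sqrt n$. The value of $n_0$ is not bounded by any function of $d$. So a curve can improve at any time, while by Theorem 6 an improvement is never lost by more than a logarithmic factor.

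### 4.2 Conjectures

Theorem 9 leaves a factor $\log(2d)$, in a range whose width is $\sqrt d$. In Theorem 6 this factor comes from paying separately for each of the $J$ steering levels. We expect that it can be removed.

**Conjecture 1.** *For all $\mathcal H,\mathcal U$ and all $\mathfrak D_{\mathcal U}(\mathcal H)\le m\le n$, we have $\mathcal E_n\le C\,\mathcal E_m\sqrt{m/n}$.*

Our results concern expected excess risk, and we have not studied the dependence on a confidence parameter. We also leave open how to read the profile of a given pair from its global one-inclusion graphs. The examples above suggest that this calls for a scale-sensitive dimension.

## A Proof of Lemma 1

**(a)** Take a shattered pair $(x^+,x^-)$ and a point $z\in\mathcal U(x^+)\cap\mathcal U(x^-)$. For a uniform sign $\sigma$, put mass $(1\pm\beta\sigma)/2$ on $(x^\pm,\pm1)$. Some hypothesis has accuracy $(1+\beta)/2$, and any predictor $f$ has accuracy at most $(1+\beta\sigma f(z))/2$. By (3), the average excess risk is at least $\frac\beta2(1-\beta\sqrt n)$. Choose $\beta=1/(2\sqrt n)$.

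**(b)** We adapt the argument by which Montasser et al. (2022) turn a learner into an orientation. Suppose that $\mathbb A$ has excess risk below $1/12$ on $m=\lfloor N/2\rfloor$ examples. For a multiset $S$ of size $N-1$, let $f_S(z)$ be a most likely value of $\mathbb A(S')(z)$, where $S'$ consists of $m$ independent draws from $S$. Direct each edge with common part $S$ and label $z$ toward the endpoint whose extra example has label $f_S(z)$.

Fix a vertex $V=\{e_1,\dots,e_N\}$, and run $\mathbb A$ on $m$ independent uniform draws from $V$. If $e_i$ contributes to the out-degree of $V$, then $f_{V-e_i}$ is incorrect on $e_i$. So, given that index $i$ is not drawn, $\mathbb A$ is incorrect on $e_i$ with probability at least $1/2$. Index $i$ is not drawn with probability at least $1-m/N\ge1/2$. The out-degree is therefore at most $4N$ times the expected risk of $\mathbb A$ under the uniform distribution on $V$. That distribution is realizable, so every out-degree is below $N/3$, and $N$ is not dense.

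**(c)** By (a), we may assume $m\ge3$. Let $\mathbb A$ have excess risk at most $2\mathcal E_n$ on $n$ examples. Put $w=\lfloor m/3\rfloor$ and $p=w/(2n)$. Split the sample into three blocks of size $w$, and call the examples of the first block $e_1,\dots,e_w$.

Toss $n$ coins with heads probability $p$. For each $j\le w$, form a sample by placing successive examples of the second block at the heads, and copies of $e_j$ at the tails. Let $f_j$ be the output of $\mathbb A$ on this sample. By Chebyshev's inequality, the second block runs out with probability at most $2/w$. In that case choose the $f_j$ arbitrarily. Use the third block to validate the list consisting of the two constant predictors, followed by $f_1,\dots,f_w$.

Fix $h\in\mathcal H$. If $R(h)>1/2$, one of the constants has smaller risk than $h$. Otherwise, let $j^*$ be the first index for which $h$ is correct on $e_{j^*}$. It exists except with probability $2^{-w}$, and is dominated by a geometric variable of mean two.

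Condition on the first block. With an unlimited second block, the input for $f_{j^*}$ would be i.i.d. from $\mathcal D'=(1-p)\delta_{e_{j^*}}+p\mathcal D$, and we would have

$$p\,\mathbb ER(f_{j^*};\mathcal D)\le\mathbb ER(f_{j^*};\mathcal D')\le p\,R(h;\mathcal D)+2\mathcal E_n.$$

Limiting the block changes $\mathbb ER(f_{j^*};\mathcal D)$ by at most $2/w$. By (2), $\mathcal E_m\le4n\mathcal E_n/w+C/\sqrt w$. Finally, (a) gives $1/\sqrt w\le\sqrt n/w\le8n\mathcal E_n/w$.

**(d)** For $d=1$, use (a). For $d\ge2$, use (b) with $N=d$, and then (c) with $m=\lfloor d/2\rfloor$. ∎

## B Lemmas and proofs for Lemma 5

Validation over the $2^k$ labelings that are constant on each group gives the bound $C\sqrt{k/n}$. It remains to prove the second bound, for finite $L$.

Fix $\mathcal D$. The hypotheses of the gadget are correct only on its tags, so it suffices to compare accuracies on these tags. Let $p_g$ be the mass of the tags in group $g$. For $p_g>0$, let $P_g$ be their conditional law. Let $q_i^\pm$ be the $P_g$-mass of the tags at site $i$ with sign $\pm1$, and define

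$$q_i=q_i^++q_i^-,\qquad\delta_i=q_i^+-q_i^-,\qquad\mu_g=\sum_i\delta_i,\qquad\nu_g=\sum_i|\delta_i|.$$

The sums run over the sites of the group. Under $P_g$, a labeling $\tau$ has accuracy $(1+\langle\tau,\delta\rangle)/2$. A hypothesis uses only one sign in the group, so its accuracy is at most $(1+|\mu_g|)/2$. Call the group *balanced* if $\nu_g\le0.01$.

**Lemma 10.** *For $0<\zeta\le1/2$, there is a procedure that uses $O(L^{2/3}\log(1/\zeta))$ draws from $P_g$ and, with probability at least $1-\zeta$, either returns a labeling $\tau$ of the group with $\langle\tau,\delta\rangle\ge|\mu_g|$, or correctly declares the group balanced.*

The exponent $2/3$ is familiar from closeness testing (Batu et al., 2013). Here we need the procedure to return a predictor when it does not declare balance.

*Proof.* Let $t=\lceil C_1L^{2/3}\rceil$, for a large constant $C_1$. In one *trial*, draw a Poisson number of examples with mean $t$. Let $Z_i$ be the sum of the signs seen at site $i$, and let $\tau_i=\operatorname{sign}Z_i$, with ties broken by independent fair coins. The $Z_i$ are independent, with mean $t\delta_i$ and variance $tq_i$.

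Suppose the group is not balanced. A majority of independent tosses identifies the direction of a bias at least as reliably as one toss. Hence, for $q_i>0$,

$$\delta_i\,\mathbb E\tau_i\ge(1-e^{-tq_i})\,\delta_i^2/q_i.$$

The sites with $q_i\ge1/(200L)$ contribute at least $1/200$ to $\nu_g$. By Cauchy–Schwarz, the sum of $\delta_i^2/q_i$ over these sites is at least $200^{-2}$. For large enough $C_1$, therefore,

$$\mathbb E\langle\tau,\delta\rangle\ge c\min\{1,t/L\}\ge8/\sqrt t.$$

For $\delta_i\ne0$, Chebyshev's inequality gives

$$\operatorname{Var}\tau_i\le4\Pr[\tau_i\ne\operatorname{sign}\delta_i]\le\frac{4q_i}{t\delta_i^2}.$$

Thus $\operatorname{Var}\langle\tau,\delta\rangle\le4/t$, and $\langle\tau,\delta\rangle\ge4/\sqrt t$ with probability at least $3/4$. Abandon any trial that needs more than $4t$ examples. By Markov's inequality, a trial still reaches the value $4/\sqrt t$ with probability at least $1/2$.

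The procedure runs $\lceil\log(2/\zeta)\rceil$ trials. With $O(t\log(1/\zeta))$ further examples, it estimates $\mu_g$ and every $\langle\tau,\delta\rangle$ to within $1/\sqrt t$, with failure probability at most $\zeta/2$. It then applies the first rule that fits:

1. If $|\hat\mu_g|>1/\sqrt t$, return the constant labeling $\operatorname{sign}\hat\mu_g$.
2. If some trial has estimated value at least $3/\sqrt t$, return its labeling.
3. Declare the group balanced.

Suppose the estimates are accurate. Rule 1 returns a labeling of value $|\mu_g|$. Rule 2 returns one of value at least $2/\sqrt t\ge|\mu_g|$. An unbalanced group reaches rule 3 only if every trial fails, which has probability at most $\zeta/2$. ∎

In a balanced group, each sign has mass between $0.495$ and $0.505$. Call a valid set $I$ *heavy* on such a group if $P_g(I)>0.495$. If $I$ is not heavy there, both constant labelings of the group are at least as accurate as $h_I$.

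**Lemma 11.** *For distinct balanced groups $g,g'$ and signs $s,s'$, let*

$$\phi(s,s')=\Pr_{x\sim P_g,\ x'\sim P_{g'}}\big[y(x)=s,\ y(x')=s',\ x\text{ and }x'\text{ are incompatible}\big],$$

*where $x$ and $x'$ are independent. Then $\max\phi>0.06$. If a valid set is heavy on both groups, with signs $s$ and $s'$, then $\phi(s,s')<0.02$.*

*Proof.* Let $o_i=\min\{q_i^+,q_i^-\}$, so that $\sum_io_i=(1-\nu_g)/2\ge0.495$. As measures,

$$P_g\ge\sum_{i:\,o_i>0}o_i\big(P_g(\cdot\mid\text{site }i,\text{ sign }+1)+P_g(\cdot\mid\text{site }i,\text{ sign }-1)\big).$$

The same holds for $g'$. For any site of $g$ and any site of $g'$, (P1) shows that the four conditional probabilities of incompatibility sum to at least one. Hence $\sum_{s,s'}\phi(s,s')\ge0.495^2>0.24$.

If $I$ is heavy on $g$ with sign $s$, the tags of sign $s$ outside $I$ have $P_g$-mass below $0.01$. The same holds for $g'$. Every incompatible pair has a member outside $I$, which proves the second claim. ∎

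The next lemma is the halving argument of Yannakakis (1991). Alon et al. (2021) prove a general version for partial concept classes.

**Lemma 12.** *Suppose that one pair of signs is forbidden for each two of $r\ge1$ groups. Then there is a list of at most $(r+1)^{\log(2r)}$ sign vectors that contains an extension of every partial sign vector using no forbidden pair.*

*Proof.* Each group $g$ has a sign $s_g$ that occurs in at least $(r-1)/2$ of its forbidden pairs. A partial vector that never assigns $s_g$ to $g$ is extended by $(-s_g)_g$.

Otherwise, it assigns $s_g$ to some $g$. This rules out one sign on each of at least $(r-1)/2$ other groups. Give $g$ the sign $s_g$, give those groups their permitted signs, and recurse on the at most $(r-1)/2$ groups that remain. Each step has at most $r+1$ branches, and the depth is at most $\log(2r)$. ∎

*Proof of Lemma 5.* We may assume $n\ge3$. Split the sample into three blocks of size $w=\lfloor n/3\rfloor$, and let $n_*=\lceil CL^{2/3}\log(2k)\rceil$. Conditional on the group memberships in the first block, the examples in group $g$ are independent draws from $P_g$.

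**Groups with few examples.** If a group has $j<n_*$ examples in the first block, give all its sites their majority sign. By Hoeffding's inequality, the expected loss of $P_g$-accuracy against the better constant is at most $|\mu_g|e^{-j\mu_g^2/2}\le C/\sqrt{j+1}$. Moreover,

$$\sum_{j<n_*}\frac{p_g\Pr[\mathrm{Bin}(w,p_g)=j]}{\sqrt{j+1}}=\sum_{j<n_*}\frac{\sqrt{j+1}}{w+1}\Pr[\mathrm{Bin}(w+1,p_g)=j+1]\le\frac{\sqrt{n_*}}{w+1}.$$

The total loss on these groups is thus a nonnegative variable $Y$ with $\mathbb EY\le Ck\sqrt{n_*}/n$.

**The remaining groups.** Apply Lemma 10 to each of them, with $\zeta=1/(2k^2)$, and keep any labeling it returns. From each group declared balanced, take $O(\log2k)$ further examples of the first block. Use them to estimate every value $\phi(s,s')$, for every two such groups, to within $0.01$, with total failure probability at most $1/(2k)$. For each two groups, forbid the sign pair with the largest estimate.

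Lemma 12 gives a list of sign vectors for the groups declared balanced. Combine each vector with the labelings already fixed on the other groups. This yields a list $\mathcal F$ of labelings with $\ln|\mathcal F|\le C\log^2(2k)$.

With probability at least $1-1/k$, all tests and estimates succeed. On this event every forbidden pair has $\phi>0.04$. Fix a valid set $I$. By Lemma 11, its signs on the declared groups where it is heavy use no forbidden pair. So some member of $\mathcal F$ agrees with those signs. That member is at least as accurate as $h_I$ on every group with at least $n_*$ examples. Hence

$$\min_{f\in\mathcal F}R(f)\le R(h_I)+Y.$$

**Final selection.** Use the second block to obtain, as at the start of this appendix, a labeling $f_0$ with $\mathbb ER(f_0)\le R(h_I)+C\sqrt{k/n}$. It is independent of the success event. Using $f_0$ when that event fails, we get

$$\mathbb E\min_{f\in\mathcal F\cup\{f_0\}}R(f)\le R(h_I)+\frac{Ck\sqrt{n_*}}n+\frac Ck\sqrt{\frac kn}.$$

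Validation on the third block adds at most $C\log(2k)/\sqrt n$. Substituting the value of $n_*$ proves the lemma. ∎

## C Proof of Lemma 8

We use one result of Montasser et al. (2022, Lemmas 2 and 7). Orienting the global one-inclusion graph of order $d+1$ gives a deterministic learner $\mathbb G$ whose input is a multiset of $d$ examples. Its expected robust risk is at most $1/3$ under every distribution on which some hypothesis has robust risk zero.

Let $\theta=4^{-j}$. Choose an odd $T=O(j)$ with $(2\sqrt2/3)^T\le\theta/8$, and let $N=N_j=\lceil C_1dj^24^j\rceil$ for a large constant $C_1$. Let $\Omega_j$ be the set of $T$-tuples of $d$-element multisets of $\{1,\dots,N\}$. Let $g_{S,\omega}$ be the pointwise majority of the $T$ outputs of $\mathbb G$ on the corresponding multisets of examples from $S$. Then

$$\ln|\Omega_j|\le dT\ln\big(e(1+N/d)\big)\le Cdj(j+\ln C_1).$$

Say that a predictor *misses* an example if it is incorrect on it while $h$ is correct. We first find an $\omega$ for which $g_{S,\omega}$ misses at most $N\theta/8$ examples of $S$. If $h$ is correct on no example of $S$, any $\omega$ will do. Otherwise, give weight one to each example on which $h$ is correct.

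In each of $T$ rounds, the guarantee of $\mathbb G$ supplies a multiset whose output is correct on at least two thirds of the current weight. Halve the weights of the examples on which it is correct. The total weight shrinks by a factor of at least $3/2$ per round. An example missed by the majority is halved fewer than $T/2$ times. So at most $N(2/3)^T2^{T/2}\le N\theta/8$ examples are missed.

Now fix any $\omega$. It names at most $dT\le N/2$ indices, and the other examples are independent of $g_{S,\omega}$. By Chernoff's inequality, the probability that $g_{S,\omega}$ misses $\mathcal D$-mass greater than $\theta/2$, and yet misses at most $N\theta/8$ examples of $S$, is at most $e^{-N\theta/32}$. For large enough $C_1$, we have $|\Omega_j|e^{-N\theta/32}\le\theta/2$. Thus, with probability at least $1-\theta/2$, the predictor found above misses mass at most $\theta/2$. Its expected missed mass is at most $\theta$. ∎
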